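# The Global Lipschitz Constant of the Lazy Training Class Grows as the Sixth Root of the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed bounded input set, a wide network with smooth activation has a width-independent Lipschitz constant as long as its weight matrices stay within $Rm^{-1/2}$ of their random initialization. We ask what happens when all inputs are allowed. For a class of activations that includes tanh, SiLU, GELU, ELU and ReLU, and for every depth, we prove that the largest global Lipschitz constant in this lazy training class is $(c+o(1))R^{2/3}m^{1/6}$ as the width $m$ grows. The constant $c>0$ is given by a variational formula and does not depend on the input or output dimension. We evaluate it for convex activations, where smoothing the kink gains nothing. For ReLU the same asymptotics hold on every ball around the origin. This disproves the lazy training part of a conjecture of Evangelidis and Krahmer.

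## 1. Introduction

The Lipschitz constant is the basic certificate that a predictor is stable under input perturbations. Whether it deteriorates as neurons are added is therefore a natural test of the claim that overparameterization is harmless. The product of the layer norms gives a bound of order $\sqrt m$ for a network of width $m$, but this bound ignores the cancellations in a random network.

Evangelidis & Krahmer (2026) recovered these cancellations for smooth activations. Their bound is independent of $m$. It holds simultaneously for all networks whose weight matrices lie within spectral distance $Rm^{-1/2}$ of the initialization, the scale of lazy training. They conjecture similar behavior for ReLU. Their bound is local, however, and grows linearly with the radius of the input set.

This suggests a question about the same networks: *how large is the global Lipschitz constant on the lazy training class?* The global constant also has an invariance that the local one lacks. The usual neural tangent parametrization is obtained from theirs by replacing $f(x)$ with $m^{-1/2}f(\sqrt m\,x)$. This changes which inputs count as bounded, but leaves the global constant unchanged.

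### 1.1. Contribution

1. We show that the worst global Lipschitz constant in the lazy class is $(c+o(1))R^{2/3}m^{1/6}$, and we identify $c$ for every depth (Theorem 4.1). Rank-one updates attain it. At initialization the global constant is at most polylogarithmic (Proposition 4.4).
2. For smooth activations we determine the crossover from local to global behavior. It takes place at input radius of order $R^{-2/3}m^{5/6}$.
3. For convex activations, $c$ depends on the activation only through its slopes at infinity. Thus ELU and softplus tie with ReLU, whereas SiLU and GELU are strictly worse (Theorem 4.2). For ReLU, no width-independent bound on the lazy class exists even locally (Corollary 4.3).

**Comparison to existing bounds:** Table 1 lists the estimates we know of. All the earlier ones are upper bounds.

*Table 1.* Jacobian norm over the lazy class, at fixed depth, dimensions and $R$.

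| Result | Activation | Inputs | Estimate |
|---|---|---|---|
| Product of layer norms; Wu et al. (2021) | Lipschitz; ReLU | all | $O(m^{1/2})$ |
| From Allen-Zhu et al. (2019) | ReLU | a fixed input | $\tilde O(m^{1/3})$ |
| Evangelidis & Krahmer (2026) | smooth | norm at most $\Lambda$ | $O(1+\Lambda)$ |
| **This work** | Assumption 3.1 | all | $(c+o(1))R^{2/3}m^{1/6}$ |

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results and Section 5 outlines the argument. Complete proofs are in Appendices A–D.

## 2. Related Work

**Random networks:** Lipschitz bounds for ReLU networks at initialization are due to Buchanan et al. (2021), Geuchen et al. (2025) and Dirksen et al. (2025). Dick et al. (2026) treat random tanh networks on a cube. The work closest to ours is Evangelidis & Krahmer (2026), whose architecture and function class we use.

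**Weight perturbations:** Allen-Zhu et al. (2019) showed that spectral perturbations of size $\omega$ change $O(m\omega^{2/3})$ activation signs per layer of a ReLU network. They also showed that the backpropagated vector moves by $\tilde O(\omega^{1/3}\sqrt m)$. We use their counting argument and their device of testing weight products on sparse vectors. For one hidden ReLU layer at a fixed input, their count already gives the upper bound $\tilde O(m^{1/6})$.

Bietti & Mairal (2019) proved that the limiting tangent feature map of a shallow ReLU network is not Lipschitz. This points to the qualitative failure in Corollary 4.3, though not to a rate.

**Duality:** Our formula for $c$ has the dual form familiar from Wasserstein-robust optimization (Blanchet & Murthy, 2019). We control the duality gap at finite width as in Aubin & Ekeland (1976).

## 3. Preliminaries and Overview

### 3.1. Notation and Definitions

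We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{Lip}(h,\mathcal X)$ for the Euclidean Lipschitz constant of $h$ on $\mathcal X$. For a diagonal matrix, $\|\cdot\|_1$ is the $\ell_1$ norm of the diagonal.

The activation $\phi$, the depth $L\ge1$, the dimensions $d_{\rm in}\ge2$ and $d_{\rm out}\ge1$, and the radius $R>0$ are fixed. Constants may depend on them. An event holds *with overwhelming probability* (w.o.p.) if, for every $K$, its probability is at least $1-m^{-K}$ for all large $m$.

### 3.2. Network Architecture and Assumptions

With $x_0=x\in\mathbb R^{d_{\rm in}}$, the network is
$$z_\ell=W_\ell x_{\ell-1}\in\mathbb R^m,\qquad x_\ell=\phi(z_\ell)\quad(1\le\ell\le L),\qquad f_\theta(x)=\sqrt m\,W_{L+1}x_L .$$
All entries of $\theta=(W_1,\dots,W_{L+1})$ are independent $\mathcal N(0,1/m)$.

**Assumption 3.1.** The function $\phi$ is not linear, $\phi(0)=0$, and one of the following holds.

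- **(S)** $\phi'$ is Lipschitz, $|\phi''(t)|\le\beta(1+|t|)^{-3}$ almost everywhere, and $\phi$ does not tend to zero at both $\pm\infty$.
- **(H)** $\phi$ is linear on each half-line. We take $\phi'$ left-continuous.

Case (S) contains tanh, SiLU, GELU, ELU and centered softplus. Case (H) contains ReLU and leaky ReLU.

Put $a_\pm=\phi'(\pm\infty)$ and $\alpha=(a_+^2+a_-^2)/2$. Let $\phi_\infty(t)=a_\pm t$ for $\pm t\ge0$. Then $\phi'$ has finite total variation $V_\phi$, and
$$|\phi'(t)-\phi_\infty'(t)|\le C(1+|t|)^{-2}.\tag{1}$$
In particular, $\phi-\phi_\infty$ has bounded variation, and $\phi$ is bounded exactly when $\alpha=0$.

**Definition 3.2.** The *lazy ball* consists of all $\tilde\theta$ with $\widetilde W_\ell=W_\ell+A_\ell/\sqrt m$ and $\|A_\ell\|\le R$ for every $\ell$. For $0<\Lambda\le\infty$, let
$$\mathcal L(\Lambda)=\sup_{\tilde\theta\text{ in the lazy ball}}\mathrm{Lip}\big(f_{\tilde\theta},\{\|x\|<\Lambda\}\big).$$

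### 3.3. The Limiting Constant

Let $\zeta$ be the product of two independent standard Gaussians. For $\kappa,\eta>0$ and $\rho\ge0$, define
$$G_{\kappa,\eta}(s,\zeta)=\sup_{r\in\mathbb R}\big\{\zeta\,[\phi'(\kappa(s+r))-\phi'(\kappa s)]-\eta r^2\big\},$$
$$I_\kappa(\eta)=\int_{\mathbb R}\mathbb E\,G_{\kappa,\eta}(s,\zeta)\,ds,\qquad P(\kappa,\rho)=\inf_{\eta>0}\{\eta\rho^2+I_\kappa(\eta)\}.$$
The number $P(\kappa,\rho)$ will be the slope gained in one layer, at input scale $\kappa$, with displacement budget $\rho$. The budgets available to the layers will form the set
$$\mathcal R_L=\Big\{\rho\in\mathbb R^L:\ \rho_\ell=\sum_{j\le\ell}t_{j\ell},\quad t_{j\ell}\ge0,\quad\sum_{\ell\ge j}t_{j\ell}^2\le1\ \text{ for all }j\Big\}.$$

For bounded $\phi$, let $\gamma$ be a standard Gaussian and put
$$\varsigma_2^2=\tfrac12\big(\phi(\infty)^2+\phi(-\infty)^2\big),\qquad\varsigma_{\ell+1}^2=\mathbb E\phi(\varsigma_\ell\gamma)^2,\qquad\chi^2=\prod_{\ell=2}^L\mathbb E\phi'(\varsigma_\ell\gamma)^2>0 .$$
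Finally, set
$$H(\kappa)=\begin{cases}\alpha^{(L-1)/2}\displaystyle\max_{\rho\in\mathcal R_L}\sum_{\ell=1}^LP\big(\kappa\alpha^{(\ell-1)/2},\rho_\ell\big),&\alpha>0,\\[2mm]\chi\,P(\kappa,1),&\alpha=0.\end{cases}$$

## 4. Main Results

### 4.1. Exact Asymptotics on the Lazy Ball

**Theorem 4.1.** *Let Assumption 3.1 hold, let $0<\kappa_0\le\infty$, and put*
$$\Lambda=\kappa_0(2\pi)^{-1/6}R^{-2/3}m^{5/6},\qquad c(\kappa_0)=(2\pi)^{-1/3}\sup_{0<\kappa<\kappa_0}H(\kappa).$$
*Then $0<c(\kappa_0)<\infty$, and for every $\varepsilon>0$, w.o.p.,*
$$\left|\frac{\mathcal L(\Lambda)}{R^{2/3}m^{1/6}}-c(\kappa_0)\right|\le\varepsilon .$$
*The same holds if all $A_\ell$ are required to have rank at most one. In case (S), $c(\kappa_0)=O(\sqrt{\kappa_0})$ as $\kappa_0\to0$.*

The choice $\kappa_0=\infty$ gives the global constant $c=c(\infty)$. By the rank-one statement, the answer is the same for the smaller, layerwise Frobenius ball of Cao & Gu (2019).

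### 4.2. Dependence on the Activation and the Depth

Define
$$c_0=\frac{12^{1/3}\,\Gamma(5/4)^{4/3}}{\pi}\approx0.639,\qquad T_L=\max_{\rho\in\mathcal R_L}\sum_{\ell}\rho_\ell^{2/3},$$
$$\Delta_\phi=\Big(\frac12\sum_\pm\big[(\sup\phi'-a_\pm)^{3/2}+(a_\pm-\inf\phi')^{3/2}\big]\Big)^{2/3}.$$

**Theorem 4.2.** *Let $Q=\alpha^{(L-1)/2}T_L$ if $\alpha>0$, and $Q=\chi$ if $\alpha=0$. Then*
$$c_0Q\,\Delta_\phi\le c\le c_0Q\,V_\phi .$$
*If $\phi$ is convex, then $c=c_0Q\,(a_+-a_-)$. Moreover, $T_1=1$ and $\frac35L^{4/3}\le T_L\le L^{4/3}$.*

Standard SiLU and GELU have the same slopes at infinity as ReLU, but their derivatives overshoot. They have $\Delta_\phi\approx1.12$ and $1.16$ respectively, against $1$ for ReLU. The factor $T_L$ is superlinear because an early layer can spend part of its budget on moving neurons in later layers.

**Corollary 4.3.** *For ReLU and every $\Lambda>0$, in probability,*
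$$m^{-1/6}\mathcal L(\Lambda)\longrightarrow c_0\,2^{-(L-1)/2}\,T_L\,R^{2/3}.$$

This follows because ReLU networks are positively homogeneous, so $\mathcal L(\Lambda)=\mathcal L(\infty)$. Hence Theorem 4.2 of Evangelidis & Krahmer (2026) has no width-independent ReLU analogue, at any depth or any $R>0$. The corollary does not address their conjecture at initialization.

### 4.3. Initialization and Moderate Inputs

The growth requires moving the weights. For smooth activations it also requires large inputs.

**Proposition 4.4.** *Under Assumption 3.1, w.o.p., $\mathrm{Lip}(f_\theta,\mathbb R^{d_{\rm in}})\le(\log m)^C$. In case (S), also $\mathcal L(\sqrt m)\le(\log m)^C$.*

*Remark 4.5.* Some decay of $\phi''$ is needed. Take $\phi=\sin$, $L=1$ and a unit vector $u$. The entries of $W_1u$ are almost surely rationally independent. By Kronecker's theorem, $\cos(tW_1u)$ approximates every sign vector as $t$ varies. The global constant is then of order $\sqrt m$ already at initialization.

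## 5. Key Ideas and Proof Ingredients

### 5.1. A Knapsack Problem in Each Layer

Normalize the preactivations to have entries of order one. The lazy ball displaces them by a vector of norm $O(R)$. At a large input, $\phi'$ varies only in a narrow zone around zero.

About $mw$ neurons lie within distance $w$ of zero, and moving them all by $w$ costs $mw^3$ in squared norm. One can therefore steer about $(mR)^{2/3}$ slopes. Each contributes about $m^{-1/2}$ to a directional derivative, which gives $R^{2/3}m^{1/6}$. The best choice of neurons solves a knapsack problem, whose dual converges to $P$.

### 5.2. Interaction Between Layers

In the Jacobian, products of two slope changes are negligible, because they involve a small submatrix of a random matrix. The budgets of the layers do interact. The map from an update of layer $j$ to the near-zero preactivations of layers $j,\dots,L$ has almost orthogonal rows, and this yields $\mathcal R_L$.

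For bounded activations only the first layer sees large preactivations. An entropy argument shows that the other layers gain nothing at leading order.

## 6. Concluding Remarks

For the standard activations, width independence on the lazy class is a local property. Globally they all share the exponent $1/6$ and differ only in the constant.

Our results describe the worst network in the ball, which any uniform certificate must cover. They do not assert that gradient descent on a given dataset selects such a network. They are also asymptotic, with depth, dimensions and $R$ fixed. We have not optimized the error terms or tested the limits numerically.

---

## A. Probabilistic and Convex Tools

Write $X\prec Y$ if $|X|\le(\log m)^CY$ w.o.p. A quantity is *small* if its norm is $\prec m^{-a}$ for some fixed $a>0$. All such estimates are uniform in the deterministic input and directions, so they survive union bounds over $m^{O(1)}$ choices.

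We use the standard Hoeffding, Bernstein and Gaussian concentration inequalities, and the fact that $\max_\ell\|W_\ell\|\le3$ w.o.p. (Vershynin, 2018). We also use the following elementary fact.

**(Hull)** For an integer $k\le m$, a vector with $\|\cdot\|_\infty\le1$ and $\|\cdot\|_1\le k$ is a convex combination of $k$-sparse vectors with entries in $\{0,\pm1\}$.

**Lemma A.1.** *Let $W\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries, and let $B$ be a fixed $m\times m$ matrix with $\|B\|\le C$. Simultaneously for all $k$-sparse unit vectors $\xi,\xi'$,*
$$\langle\xi,WB\xi'\rangle\prec\sqrt{k/m},\qquad\|B^\top W^\top\xi\|^2-\|B\|_F^2/m\prec\sqrt{k/m}.$$

*Proof.* For fixed vectors, both expressions are at most $C(\sqrt{t/m}+t/m)$ in modulus with probability at least $1-Ce^{-t}$. There are at most $m^k$ supports, and the unit sphere of each has a $1/4$-net of size $9^k$. Passing from the nets to the spheres costs a factor $2$. Take $t=k\log^2m$. ∎

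**Lemma A.2.** *Let $g\in\mathbb R^m$ have i.i.d. Gaussian entries with variance bounded below. Simultaneously, every interval of length $r$ contains $\prec1+mr$ entries of $g$. Simultaneously for all $\delta\in\mathbb R^m$ and all left-continuous $\psi$ of total variation $V$,*
$$\sum_i|\psi(g_i+\delta_i)-\psi(g_i)|\prec V\big(1+(m\|\delta\|)^{2/3}\big).$$

*Proof.* Divide the line into $m$ intervals of probability $1/m$. Each has length at least $1/(Cm)$ and w.o.p. contains at most $\log^2m$ entries. This proves the first claim.

If a point $t$ lies between $g_i$ and $g_i+\delta_i$, then $|g_i-t|\le r$ or $|\delta_i|>r$. The number of such $i$ is $\prec1+mr+\|\delta\|^2/r^2$. Choose $r^3=\|\delta\|^2/m$ and integrate against $|d\psi|(t)$. ∎

**Lemma A.3.** *Let $\psi_1,\dots,\psi_n:\mathbb R\to[-K,K]$ vanish at zero, and let $B>0$. Then*
$$0\le\inf_{\eta>0}\Big\{\eta B+\sum_i\sup_r(\psi_i(r)-\eta r^2)\Big\}-\sup_{\sum r_i^2\le B}\sum_i\psi_i(r_i)\le2K .$$

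*Proof.* The first inequality is weak duality. Let $\mathcal C$ be the convex hull of the Minkowski sum of the planar sets $\{(r^2,\psi_i(r)):r\in\mathbb R\}$. The function $F(B')=\sup\{p:(a,p)\in\mathcal C,\ a\le B'\}$ is concave and nondecreasing. Taking for $\eta$ a supergradient of $F$ at $B$ shows that the infimum is at most $F(B)$. If the supergradient is zero, let $\eta\downarrow0$.

By the Shapley–Folkman lemma, each point of $\mathcal C$ is a sum of points from the convex hulls of the sets, all but two of which lie in the sets themselves. Replace those two by the origin. This does not increase the first coordinate, and lowers the second by at most $2K$. ∎

## B. The Jacobian at a Fixed Input

Fix $x=\lambda\sqrt m\,u$ with $\lambda>0$ and $\|u\|=1$. Fix unit vectors $y\in\mathbb R^{d_{\rm in}}$ and $b\in\mathbb R^{d_{\rm out}}$. At initialization, put
$$g_\ell=z_\ell/\lambda,\qquad D_\ell=\mathrm{diag}\,\phi'(z_\ell),\qquad M_{\ell j}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{j+1}W_{j+1}\quad(j<\ell),$$
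$$v_\ell=\sqrt m\,M_{\ell0}\,y,\qquad q_\ell=\sqrt m\,M_{L+1,\ell}^\top\,b .$$
For displacements $\delta=(\delta_1,\dots,\delta_L)$, let $\widetilde D_\ell=\mathrm{diag}\,\phi'(\lambda(g_\ell+\delta_\ell))$, $E_\ell=\widetilde D_\ell-D_\ell$, and
$$\Phi(\delta)=\sqrt m\,b^\top W_{L+1}\widetilde D_LW_L\cdots\widetilde D_1W_1y .$$

For $\tilde\theta$ in the lazy ball, let $\delta_\ell(\tilde\theta)=(\tilde z_\ell-z_\ell)/\lambda$, and let $J_{\tilde\theta}(x)$ be the Jacobian given by the chain rule. The bounds on the layer norms imply
$$\|\delta_\ell(\tilde\theta)\|\le C,\qquad\big|\langle b,J_{\tilde\theta}(x)y\rangle-\Phi(\delta(\tilde\theta))\big|\le C.\tag{2}$$

Given $W_1,\dots,W_{\ell-1}$, the vector $v_\ell$ is Gaussian. Given $W_1,\dots,W_L$, so are $q_\ell$ and $\Phi(0)$. All their covariances have bounded norm. Hence $\|v_\ell\|_\infty$, $\|q_\ell\|_\infty$ and $\Phi(0)$ are all $\prec1$. Changing one layer at a time gives
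$$\Phi(\delta)=\Phi(0)+\sum_\ell\big\langle E_\ell q_\ell,\,W_\ell\widetilde D_{\ell-1}\cdots\widetilde D_1W_1y\big\rangle\prec1+\sum_\ell\|E_\ell\|_F.\tag{3}$$

**In the rest of this appendix, $\lambda\ge m^{1/7}$.** Put
$$w=\big(\sqrt{2\pi}\,R^2/m\big)^{1/3},\qquad\kappa=\lambda w,\qquad N=\frac{mw}{\sqrt{2\pi}}=\frac{R^2}{w^2}.$$
Note that $N/\sqrt m=(2\pi)^{-1/3}R^{2/3}m^{1/6}$.

If $\alpha>0$, call every hidden layer *active*, and set $\sigma_\ell^2=\alpha^{\ell-1}$ and $\chi_\ell^2=\alpha^{L-\ell}$. If $\alpha=0$, only layer $1$ is active, with $\sigma_1=1$ and $\chi_1=\chi$.

### B.1. Variances

**Lemma B.1.** *Let $\ell$ be active. The following hold up to small errors.*

(a) *Given the earlier layers, the i.i.d. Gaussian pairs $(g_{\ell,i},v_{\ell,i})$ have both variances $\sigma_\ell^2$ and covariance $\sigma_\ell^2\langle u,y\rangle$.*

(b) *Given $W_1,\dots,W_L$, every entry of $q_\ell$ has variance $\chi_\ell^2$.*

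(c) *If $\alpha>0$ and $1\le j<\ell$, then $\|D_{\ell-1}W_{\ell-1}\cdots W_{j+1}D_j\|_F^2/m=\alpha^{\ell-j}$.*

*Proof.* Part (a) is exact for $\ell=1$.

Suppose $\alpha>0$. Let $\xi$ be a vector of bounded norm determined by the layers before $\ell$. Conditionally, the pairs $(g_{\ell,i},\sqrt m(W_\ell\xi)_i)$ are i.i.d. copies of a centered Gaussian pair $(X,Y)$. By Bernstein's inequality, the Gram matrix of $x_\ell/(\lambda\sqrt m)$ and $D_\ell W_\ell\xi$ equals, up to a small error, the second moment matrix of $(\phi(\lambda X)/\lambda,\ \phi'(\lambda X)Y)$.

By induction, $\mathrm{Var}\,X$ is bounded below. So by (1), replacing $\phi$ by $\phi_\infty$ costs $O(\lambda^{-1/2})$. The pair then becomes $\phi_\infty'(X)(X,Y)$. By the symmetry $(X,Y)\mapsto-(X,Y)$, its second moment matrix is $\alpha$ times that of $(X,Y)$. Iterating from $\xi=y$ proves (a).

Iterating from a basis vector gives $\|D_\ell M_{\ell j}e_i\|^2=\alpha^{\ell-j}+\text{small}$ for all $i$. The case $\ell=L$ proves (b), which is exact for $q_L$. Also $\|D_j\|_F^2/m=\alpha+\text{small}$, by Hoeffding's inequality and (1). Summing over columns proves (c).

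If $\alpha=0$, only (b) remains. Apply the same step to the pairs $(z_{\ell,k},\sqrt m(W_\ell\xi)_k)$, starting at $\ell=2$ with $\xi=e_i$. Here $\mathrm{Var}\,X=\varsigma_\ell^2+\text{small}$, and the initial covariance $x_{1,i}/\sqrt m$ is small. Whenever the covariance is small, regression of $Y$ on $X$ gives
$$\mathbb E\,\phi'(X)^2Y^2=\mathbb E\phi'(X)^2\,\mathbb EY^2+\text{small},\qquad\mathbb E\,\phi(X)\phi'(X)Y=\text{small}.$$
Up to small errors, these are the next variance of $Y$ and the next covariance. Induction gives $\chi^2$. ∎

### B.2. The Gain in One Layer

For an active layer, define the window
$$S_\ell=\{i:|g_{\ell,i}|\le\sigma_\ell\,w\,m^{1/4}\}.$$
Its half-width is of order $m^{-1/12}$, and $|S_\ell|\prec m^{11/12}$. Lemma A.2 also gives
$$\|E_\ell\|_1\prec m^{2/3}\quad\text{whenever }\|\delta_\ell\|\le C.\tag{4}$$

**Lemma B.2.** *Fix $\varepsilon>0$ and an active layer $\ell$. W.o.p., the following hold for all $\rho\in[0,C]$ and all $\delta_\ell$ with $\|\delta_\ell\|\le C$.*

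(a) *If $\|\delta_\ell|_{S_\ell}\|\le\sigma_\ell R\rho$, then $\langle q_\ell,E_\ell v_\ell\rangle\le N\sigma_\ell\chi_\ell\,(P(\kappa\sigma_\ell,\rho)+\varepsilon)$.*

(b) *Suppose $y\perp u$. There is $\delta_\ell^\circ\in\mathbb R^{S_\ell}$ of norm at most $\sigma_\ell R\rho$ such that $\delta_\ell|_{S_\ell}=\delta_\ell^\circ$ implies $\langle q_\ell,E_\ell v_\ell\rangle\ge N\sigma_\ell\chi_\ell\,(P(\kappa\sigma_\ell,\rho)-\varepsilon)$.*

*Proof.* We drop the index $\ell$.

**Step 1: Localization.** The part of $d\phi'$ on $|t|>m^{1/20}$ has mass $O(m^{-1/10})$. By Lemma A.2, it contributes $\prec m^{2/3-1/10}$ to $\|E\|_1$.

The remaining thresholds satisfy $|t|/\lambda\le m^{1/20-1/7}=o(m^{-1/12})$. A coordinate outside $S$ must move by order $m^{-1/12}$ to cross one of them, and only $O(m^{1/6})$ coordinates can do so. Hence the indices outside $S$ contribute $N\cdot\text{small}$ to $\langle q,Ev\rangle$.

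**Step 2: Normalization.** Given the earlier layers, write $v_i=\vartheta g_i+\tau\gamma_i$ with i.i.d. standard Gaussians $\gamma_i$ independent of $g$. By Lemma B.1, $|\vartheta|\le C$ and $0\le\tau\le\sigma+\text{small}$. If $y\perp u$, then $\tau=\sigma+\text{small}$.

Let $\gamma_i'$ be $q_i$ divided by its conditional standard deviation. Put $s_i=g_i/(\sigma w)$ and $r_i=\delta_i/(\sigma w)$. Since $g_i$ is small on $S$, (4) and Lemma B.1(b) give
$$\langle q,Ev\rangle=\tau\chi_\ell\sum_{i\in S}\psi_i(r_i)+N\cdot\text{small},\tag{5}$$
where $\psi_i(r)=\gamma_i\gamma_i'\,[\phi'(\kappa\sigma(s_i+r))-\phi'(\kappa\sigma s_i)]$. The constraint $\|\delta|_S\|\le\sigma R\rho$ reads $\sum_{i\in S}r_i^2\le N\rho^2$.

**Step 3: Concentration.** Fix $\eta>0$ and let $Z(\eta)=\sum_{i\in S}G_{\kappa\sigma,\eta}(s_i,\gamma_i\gamma_i')$. The function $G$ is $C$-Lipschitz in $\zeta$ and vanishes at $\zeta=0$.

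Given $W_1,\dots,W_L$ and $\gamma$, the sum is a $C\|\gamma\|$-Lipschitz function of $\gamma'$. This is a Gaussian vector with bounded covariance and standard marginals. So $Z(\eta)$ is within $\prec\sqrt m$ of its conditional mean.

Given the layers before $\ell$, that mean is a sum of i.i.d. subgaussian functions of $(s_i,\gamma_i)$. It too fluctuates by $\prec\sqrt m$. On $|s|\le m^{1/4}$, the density of $s_i$ is $(1+\text{small})N/m$. Since $N\asymp m^{2/3}$,
$$\frac{Z(\eta)}N=\int_{|s|\le m^{1/4}}\mathbb E\,G_{\kappa\sigma,\eta}(s,\zeta)\,ds+\text{small}=I_{\kappa\sigma}(\eta)+o(1).$$
The last equality is uniform in $\lambda$. It follows from the envelope (8), because $|t|/(\kappa\sigma)=o(m^{1/4})$ for $|t|\le m^{1/20}$ and the other $t$ have vanishing mass.

**Step 4: Duality.** The case $\rho=0$ follows from (5). For $\rho>0$, Lemma A.3 shows that the constrained supremum of $N^{-1}\sum_{S}\psi_i(r_i)$ equals
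$$\inf_{\eta>0}\{\eta\rho^2+Z(\eta)/N\}+\text{small}.$$
Apply Step 3 on the finite grid $\eta\in\{\varepsilon,2\varepsilon,\dots,\lceil\varepsilon^{-3}\rceil\varepsilon\}$. Both $Z/N$ and $I_{\kappa\sigma}$ are nonnegative and nonincreasing. By Lemma D.1(a), both are $O(\varepsilon)$ at the last grid point. Restricting either infimum to the grid therefore changes it by $O(\varepsilon)$.

Thus the supremum equals $P(\kappa\sigma,\rho)+O(\varepsilon)$. Insert this into (5) and rescale $\varepsilon$. ∎

### B.3. Unbounded Activations

**Lemma B.3.** *Let $\alpha>0$. Simultaneously for all $\delta$ with $\max_\ell\|\delta_\ell\|\le C$,*
$$\Phi(\delta)-m^{-1/2}\sum_\ell\langle q_\ell,E_\ell v_\ell\rangle\prec1 .$$

*Proof.* Expand $\Phi$ using $\widetilde D_\ell=D_\ell+E_\ell$. The term without a factor $E$ is $\Phi(0)\prec1$, and the terms with one factor are displayed. Every other term has the form
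$$m^{-1/2}\,q_\ell^\top E_\ell M_{\ell j}E_j\cdots E_iv_i ,$$
possibly with $i=j$. It is multilinear in the matrices $E$. By (4) and (Hull), we may assume that they have bounded entries and are $k$-sparse, with $k\prec m^{2/3}$.

Then $\|E_\ell q_\ell\|,\|E_iv_i\|\prec\sqrt k$. Lemma A.1, applied conditionally on the layers before $\ell$, bounds every $k\times k$ submatrix of $M_{\ell j}$ by $\prec\sqrt{k/m}$. So the term is $\prec k^{3/2}/m\prec1$. ∎

**Lemma B.4.** *Let $\alpha>0$ and $0<\varepsilon<1$. W.o.p., the following hold.*

(a) *For every $\tilde\theta$ in the lazy ball, there is $\rho\in\mathcal R_L$ with $\|\delta_\ell(\tilde\theta)|_{S_\ell}\|\le\sigma_\ell R\rho_\ell+\text{small}$ for all $\ell$.*

(b) *Let $\rho\in\mathcal R_L$, and let $\delta^\circ_\ell\in\mathbb R^{S_\ell}$ have norm at most $(1-\varepsilon)\sigma_\ell R\rho_\ell$. Then some $\tilde\theta$ in the lazy ball, with updates of rank at most one, satisfies $\delta_\ell(\tilde\theta)|_{S_\ell}=\delta_\ell^\circ$ for all $\ell$.*

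*Proof.* Put $p_j=A_j\tilde x_{j-1}/(\lambda\sqrt m)$. By Lemma B.1(a) and (2), $\|\tilde x_{j-1}\|/(\lambda\sqrt m)=\sigma_j+\text{small}$. Hence $\|p_j\|\le\sigma_jR+\text{small}$.

Write $\delta_j=\delta_j(\tilde\theta)$ and $\bar E_j=\int_0^1\mathrm{diag}\,\phi'(\lambda(g_j+t\delta_j))\,dt-D_j$. Then $\delta_1=p_1$ and $\delta_\ell=p_\ell+W_\ell(D_{\ell-1}+\bar E_{\ell-1})\delta_{\ell-1}$. Unrolling gives
$$\delta_\ell=p_\ell+\sum_{j<\ell}M_{\ell j}\big(D_jp_j+\bar E_j\delta_j\big).$$
By (4), $\|\bar E_j\|_1\prec m^{2/3}$. By (Hull) and Lemma A.1, the restriction of $M_{\ell j}\bar E_j\delta_j$ to $S_\ell$ is small.

For $j<\ell$, let $U_{\ell j}$ consist of the rows of $(\sigma_j/\sigma_\ell)M_{\ell j}D_j$ indexed by $S_\ell$. Let $U_{jj}$ be restriction to $S_j$. We have shown that
$$\delta_\ell|_{S_\ell}=\sum_{j\le\ell}\frac{\sigma_\ell}{\sigma_j}U_{\ell j}p_j+\text{small}.\tag{6}$$
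Stack $U_{jj},\dots,U_{Lj}$ into a matrix $U_j$. Then
$$U_jU_j^\top=I+\text{small}.\tag{7}$$
For the diagonal blocks, this is the second estimate of Lemma A.1 together with Lemma B.1(c). A block $(\ell,\ell')$ with $\ell>\ell'$ is an $S_\ell\times S_{\ell'}$ submatrix of $W_\ell B$, where $B$ is bounded and determined by the earlier layers. The first estimate of Lemma A.1 applies to it.

For (a), put $t_{j\ell}=\|U_{\ell j}p_j\|/(\sigma_jR)$. By (7), $\sum_\ell t_{j\ell}^2\le1+\text{small}$. Rescale and use (6).

For (b), take numbers $t_{j\ell}$ representing $\rho$, and put
$$p_j^\circ=\sum_{\ell\ge j}\frac{\sigma_j\,t_{j\ell}}{\sigma_\ell\,\rho_\ell}\,U_{\ell j}^\top\delta_\ell^\circ,$$
omitting terms with $\rho_\ell=0$. By (7), $\|p_j^\circ\|\le(1-\varepsilon)\sigma_jR+\text{small}$. Also by (7), the sum in (6) evaluated at $p^\circ$ is $\delta_\ell^\circ+\text{small}$.

For $\ell=1,\dots,L$ in turn, obtain $p_\ell$ by correcting $p_\ell^\circ$ on $S_\ell$ so that $\delta_\ell|_{S_\ell}=\delta_\ell^\circ$ exactly. By (6) and induction, every correction is small. Realize $p_\ell$ by
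$$A_\ell=\lambda\sqrt m\;p_\ell\tilde x_{\ell-1}^\top/\|\tilde x_{\ell-1}\|^2 .$$
This matrix has norm at most $(1-\varepsilon)R+\text{small}<R$. Take $A_{L+1}=0$. ∎

### B.4. Bounded Activations

Let $z_\ell[h]$ denote the preactivation that the initial weights produce from a first-layer output $h$. To allow for discretization, call $\delta$ *admissible for $\tilde\theta$* if both of the following hold.

- $\|\delta_\ell-\delta_\ell(\tilde\theta)\|\le1/m$ for every active $\ell$.
- If $\alpha=0$, then $\|\lambda(g_\ell+\delta_\ell)-z_\ell[h]\|\le C_0$ for $\ell\ge2$, where $h=\phi(\lambda(g_1+\delta_1))$.

Here $C_0$ is a sufficiently large constant. For bounded $\phi$ and $\ell\ge2$ we have $\|A_\ell\tilde x_{\ell-1}\|/\sqrt m\le C$, so $\delta(\tilde\theta)$ itself is admissible.

**Lemma B.5.** *Let $\alpha=0$. Simultaneously for all admissible $\delta$,*
$$\Phi(\delta)-m^{-1/2}\langle q_1,E_1v_1\rangle\prec m^{3/20}.$$

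*Proof.* Let $\widetilde M_{\ell j}$ be $M_{\ell j}$ with each $D$ replaced by $\widetilde D$, and let $\xi=\widetilde D_1v_1$. By the identity in (3), it suffices to bound
$$Y_\ell=m^{-1/2}\langle E_\ell q_\ell,\widetilde M_{\ell1}\xi\rangle,\qquad2\le\ell\le L.$$
Put $\omega=h-x_1$. Since $\phi$ is bounded, Lipschitz and of bounded variation, we have $\|\omega\|_\infty\le C$, $\|\omega\|\le C\lambda$ and $\|\omega\|_1\prec m^{2/3}$. Since $\phi'$ is Lipschitz,
$$\|E_\ell\|_F\le C(1+\|\omega\|)\prec\min(\lambda,m^{1/3})\qquad(\ell\ge2).$$
Moreover, (1), Hoeffding's inequality and (4) give $\|\widetilde D_1\|_1\prec m/\lambda+m^{2/3}$.

If $\lambda\le m^{3/10}$, Cauchy–Schwarz yields $Y_\ell\prec m^{-1/2}\lambda\sqrt{m/\lambda}\le m^{3/20}$.

Now let $\lambda>m^{3/10}$. With the other slopes held fixed, $Y_\ell$ is linear in $\widetilde D_1$. By (Hull), we may replace $\widetilde D_1$ by a $k$-sparse sign matrix with $k\prec m^{7/10}$. Then $\|\xi\|\prec m^{7/20}$.

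Let $E$ be any diagonal matrix with bounded entries and $\|E\|_F^2\prec m^{2/3}$. Applying (Hull) to $E^2$ and then Lemma A.1 gives
$$\|EM_{j1}\xi\|\prec m^{-3/20}\|\xi\|\prec m^{1/5}\qquad(2\le j\le L).$$
We have $\widetilde M_{\ell1}-M_{\ell1}=\sum_{1<j<\ell}\widetilde M_{\ell j}E_jM_{j1}$. So replacing $\widetilde M_{\ell1}$ by $M_{\ell1}$ changes $Y_\ell$ by $\prec m^{-1/2+1/3+1/5}=m^{1/30}$.

Next, keep the $\lceil m^{3/4}\rceil$ entries of $\omega$ of largest modulus, and round them toward zero to multiples of $1/m$. The resulting vector $\omega'$ satisfies $\|\omega-\omega'\|\le\|\omega\|_1m^{-3/8}+1\prec m^{7/24}$. Replacing $E_\ell$ by $E_\ell'=\mathrm{diag}\,\phi'(z_\ell[x_1+\omega'])-D_\ell$ changes $Y_\ell$ by $\prec m^{-1/2+7/24+7/20}=m^{17/120}$.

It remains to bound $m^{-1/2}\langle q_\ell,E_\ell'M_{\ell1}\xi\rangle$. Given $W_1,\dots,W_L$, the vector $E_\ell'M_{\ell1}\xi$ takes at most $\exp(Cm^{3/4}\log m)$ values, each of norm $\prec m^{1/5}$. A Gaussian union bound gives $\prec m^{-1/2+3/8+1/5}=m^{3/40}$. ∎

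### B.5. Combining the Estimates

**Proposition B.6.** *Fix $\varepsilon>0$. W.o.p., every admissible $\delta$ satisfies*
$$\Phi(\delta)\le\frac N{\sqrt m}\,(H(\kappa)+\varepsilon).$$
*If $y\perp u$, then w.o.p. there is $\tilde\theta$ in the lazy ball, with updates of rank at most one, such that $f_{\tilde\theta}$ is differentiable at $x$ and*
$$\langle b,J_{\tilde\theta}(x)y\rangle\ge\frac N{\sqrt m}\,(H(\kappa)-\varepsilon).$$

*Proof.* By Lemma D.1(b), $P$ is continuous in $\rho$, uniformly in $\kappa$.

Let $\alpha>0$, so that $\sigma_\ell\chi_\ell=\alpha^{(L-1)/2}$. The upper bound follows from Lemmas B.3, B.4(a) and B.2(a).

For the lower bound, take $\rho\in\mathcal R_L$ attaining $H(\kappa)$ and a sufficiently small fixed $\varepsilon'>0$. Apply Lemma B.2(b) with budgets $(1-\varepsilon')\rho_\ell$, and realize the resulting vectors by Lemma B.4(b). Lemma B.3 and (2) give the inequality.

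In case (H) we must also ensure differentiability. At each stage of the construction in Lemma B.4(b), lower any vanishing preactivation by an arbitrarily small amount, by adjusting $p_\ell$. Since $\phi'$ is left-continuous, this leaves $E_\ell$ unchanged.

If $\alpha=0$, then $\|\delta_1\|\le R+1/m$. Use Lemmas B.5 and B.2. For the lower bound, take $A_1=\delta_1^\circ u^\top$ and all other updates zero. ∎

## C. From One Input to All Inputs

The Lipschitz constant of $f_{\tilde\theta}$ on a ball is at most the supremum of $\|J_{\tilde\theta}(x)\|$ over its nonzero points. In case (H) this holds because, along a segment, each preactivation has derivative zero almost everywhere on its zero set. Conversely, the Lipschitz constant is at least the norm of the derivative at any interior point of differentiability.

**Lemma C.1.** *Let $\Lambda$ be as in Theorem 4.1, and let $\mathcal X=\{x:m^{1/2+1/7}\le\|x\|<\Lambda\}$. There is a deterministic set of $m^{O(1)}$ triples $(x',y,b)$, with $x'\in\mathcal X$, that w.o.p. has the following property. For every $x\in\mathcal X$ and every $\tilde\theta$ in the lazy ball,*
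$$\|J_{\tilde\theta}(x)\|\le\Phi(\delta)+C$$
*for one of these triples and some $\delta$ admissible for $\tilde\theta$ at $x'$.*

*Proof.* Since $\|J_{\tilde\theta}\|\le C\sqrt m$, it suffices to take $y$ and $b$ in $(1/m)$-nets. Let $x'$ range over a $(1/m)$-net of $\{x\in\mathcal X:\|x\|\le m^{9/2}\}$. Write $\lambda=\|x\|/\sqrt m$ and $\lambda'=\|x'\|/\sqrt m$.

If $\lambda\le m^4$, take $x'$ nearest to $x$ and put $\delta_\ell=(\tilde z_\ell(x)-z_\ell(x'))/\lambda'$. This reproduces the slopes at $x$ exactly. It is admissible because $\|\tilde z_\ell(x)-\tilde z_\ell(x')\|\le C/m$ and $\lambda'\ge m^{1/7}$.

If $\lambda>m^4$, put $x^*=m^4x/\lambda$ and $\tilde g_\ell=\tilde z_\ell(x)/\lambda$. Since $\phi-\phi_\infty$ is bounded, comparison with the homogeneous network with activation $\phi_\infty$ gives $\|\tilde g_\ell-\tilde z_\ell(x^*)/m^4\|\le Cm^{-7/2}$. For active layers, define
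$$\hat z_{\ell,i}=\begin{cases}m^4\tilde g_{\ell,i},&|\tilde g_{\ell,i}|>m^{-2},\\\tilde z_{\ell,i}(x)\text{ clipped to }[-m^2,m^2],&\text{otherwise.}\end{cases}$$
Then $\|\hat z_\ell-\tilde z_\ell(x^*)\|/m^4\le Cm^{-3/2}$.

The numbers $\hat z_{\ell,i}$ and $\tilde z_{\ell,i}(x)$ are either equal, or have the same sign and modulus at least $m^2$. By (1), their slopes differ by $O(m^{-4})$. If $\alpha=0$, their activations differ by $O(m^{-2})$.

For inactive layers, put $\hat z_\ell=\tilde z_\ell(x)$. With $x'$ nearest to $x^*$, the displacement $\delta_\ell=(\hat z_\ell-z_\ell(x'))/\lambda'$ is admissible. It reproduces the slopes at $x$ up to $O(m^{-4})$.

In both cases, replacing $\widetilde W_\ell$ by $W_\ell$ in the Jacobian costs $O(1)$, as in (2). ∎

**Lemma C.2.** *In case (S), simultaneously for $\|x\|\le m^{1/2+1/7}$ and $\tilde\theta$ in the lazy ball,*
$$\|J_{\tilde\theta}(x)\|\prec1+\|x\|/\sqrt m,\qquad\|J_\theta(x)\|\prec1 .$$

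*Proof.* Take $(1/m)$-nets of the directions and of the nonzero inputs. For $x'$ nearest to $x$, we have $\|\tilde z_\ell(x)-z_\ell(x')\|\le C(1+\|x\|/\sqrt m)$. If $\tilde\theta=\theta$, the bound is $C$. Since $\phi'$ is Lipschitz, the same bounds hold for $\|E_\ell\|_F$. Apply (3) at $x'$. ∎

### C.1. Proof of Theorem 4.1

Apply Proposition B.6 to all triples from Lemma C.1. Each has $\kappa<\kappa_0$, so this proves the upper bound on $\mathcal X$. In case (S), the remaining inputs contribute $\prec m^{1/7}$ by Lemma C.2. In case (H), the Jacobian is constant along rays, so the remaining inputs add nothing.

For the lower bound, fix $\kappa<\kappa_0$ with $H(\kappa)$ close to the supremum. Since $d_{\rm in}\ge2$, we can choose unit vectors $y\perp u$. The point $x=\kappa\sqrt m\,u/w$ has $\|x\|<\Lambda$ and $\lambda\asymp m^{1/3}$. Apply the second part of Proposition B.6.

The assertions about the size of $c(\kappa_0)$ follow from Lemma D.1(a) and (d). ∎

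### C.2. Proof of Proposition 4.4

Lemma C.2 gives the second claim. It also handles the small inputs in the first claim; in case (H), use homogeneity instead.

For the other inputs, apply Lemma C.1 with $\Lambda=\infty$ and $\tilde\theta=\theta$. In every active layer, $\|\delta_\ell\|\le1/m$, so Lemma A.2 gives $\|E_\ell\|_1\prec1$. If $\alpha=0$, it also gives $\|h-x_1\|_1\prec1$, and hence $\|E_\ell\|_F\prec1$ for $\ell\ge2$. Now apply (3). ∎

## D. Technical Lemmas

Let $\mu=\mathbb E|\zeta|^{3/2}=2^{3/2}\Gamma(5/4)^2/\pi$. Let $\nu$ be the probability measure $|d\phi'|/V_\phi$.

**Lemma D.1.** *The following hold.*

(a) *We have*
$$0\le G_{\kappa,\eta}(s,\zeta)\le\int\big(V_\phi|\zeta|-\eta(s-t/\kappa)^2\big)_+\,d\nu(t),\tag{8}$$
*as well as $I_\kappa(\eta)\le\frac23\mu V_\phi^{3/2}\eta^{-1/2}$ and $P(\kappa,\rho)\le(3\mu^2)^{1/3}V_\phi\,\rho^{2/3}$.*

(b) *$P(\kappa,\rho)$ is nondecreasing and concave in $\rho^2$, and $|P(\kappa,\rho)-P(\kappa,\rho')|\le C|\rho^2-\rho'^2|^{1/3}$.*

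(c) *$\liminf_{\kappa\to\infty}P(\kappa,\rho)\ge(3\mu^2)^{1/3}\Delta_\phi\,\rho^{2/3}$.*

(d) *$P(\kappa,\rho)>0$ for $\rho>0$. In case (S), $P(\kappa,\rho)\le C\sqrt\kappa\,\rho$.*

*Proof.* For $a\ge0$, differentiation gives
$$\inf_{\eta>0}\big\{\eta\rho^2+\tfrac23\mu a^{3/2}\eta^{-1/2}\big\}=(3\mu^2)^{1/3}a\,\rho^{2/3}.\tag{9}$$
A change of variables gives
$$I_\kappa(\eta)=\kappa^{-1}I_1(\eta/\kappa^2),\qquad P(\kappa,\rho)=\kappa^{-1}P(1,\kappa^{3/2}\rho).\tag{10}$$

(a) Write $d\phi'=V_\phi\,\epsilon\,d\nu$ with $\epsilon=\pm1$. The expression maximized in $G$ equals
$$\int\Big[V_\phi\,\zeta\,\epsilon(t)\big(\mathbf 1_{s+r>t/\kappa}-\mathbf 1_{s>t/\kappa}\big)-\eta r^2\Big]\,d\nu(t).$$
The integrand can be positive only if $|r|\ge|s-t/\kappa|$. This proves (8).

Positivity also requires $s$ to lie on the side of $t/\kappa$ prescribed by the sign of $\zeta\epsilon(t)$. Integrating over that half-line gives $\frac23(V_\phi|\zeta|)^{3/2}\eta^{-1/2}$. Take expectations and use (9).

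(b) As a function of $\rho^2$, $P$ is an infimum of increasing affine functions, and it vanishes at zero. It is therefore concave and subadditive. Part (a) gives the modulus of continuity.

(c) In $G_{\kappa,1}$, choose $r=t/\kappa-s$, where $t$ nearly maximizes $\zeta\phi'(t)$. For $\pm s>0$, this gives
$$\liminf_{\kappa\to\infty}G_{\kappa,1}(s,\zeta)\ge\Big(\sup_t\zeta\,(\phi'(t)-a_\pm)-s^2\Big)_+ .$$
By Fatou's lemma and the symmetry of $\zeta$, $\liminf_{\kappa\to\infty}I_\kappa(1)\ge\frac23\mu\Delta_\phi^{3/2}$.

By (10), $I_\kappa(\eta)=\eta^{-1/2}I_{\kappa/\sqrt\eta}(1)$. So $I_\kappa(\eta)\ge(1-o(1))\frac23\mu\Delta_\phi^{3/2}\eta^{-1/2}$ uniformly for $\eta\le\kappa$. For $\eta>\kappa$ and $\rho>0$, the term $\eta\rho^2$ tends to infinity. Apply (9).

(d) Since $\phi$ is not linear, $\Delta_\phi>0$. By (c) and (10), $P(1,\rho)>0$ for large $\rho$. Concavity extends this to all $\rho>0$, and (10) to all $\kappa$.

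In case (S), $|\phi'(s+r)-\phi'(s)|\le C|r|/(1+|s|)$. To see this, use the bound on $\phi''$ when $|r|\le(1+|s|)/2$, and the boundedness of $\phi'$ otherwise. Hence $G_{1,\eta}\le C\zeta^2\eta^{-1}(1+|s|)^{-2}$. It follows that $I_1(\eta)\le C/\eta$ and $P(1,\rho)\le C\rho$. Apply (10). ∎

### D.1. Proof of Theorem 4.2

We have $(2\pi)^{-1/3}(3\mu^2)^{1/3}=c_0$. The two bounds on $c$ therefore follow from Lemma D.1(a) and (c).

If $\phi$ is convex, then $\inf\phi'=a_-$ and $\sup\phi'=a_+$. Hence $\Delta_\phi=V_\phi=a_+-a_-$.

Clearly $T_1=1$. Choosing all $t_{j\ell}=L^{-1/2}$ gives $T_L\ge L^{-1/3}\sum_\ell\ell^{2/3}\ge\frac35L^{4/3}$. Conversely, Cauchy–Schwarz gives $\sum_\ell\rho_\ell\le L^{3/2}$ on $\mathcal R_L$. Jensen's inequality then gives $T_L\le L^{4/3}$. ∎
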